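\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Dense Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional linear regression one seeks a segment of a population, described by a $k$-DNF over $n$ attributes, together with a linear rule that is accurate on that segment. Juba solved this problem for sparse rules, and asked for an algorithm for dense rules that recovers nearly all of the probability of the best segment. We show that no efficient such algorithm exists unless $\NP\subseteq\BPP$: even if $99\%$ of the population is fit exactly, one can do essentially no better than a single term. We then identify a parameter that governs the complexity. The \emph{spread} $\rho$ of a segment is the average top eigenvalue of its terms' second moments, relative to the least nonzero eigenvalue for the whole segment. We solve the dense problem in time $n^{O(\rho)}$, up to polynomial factors, however singular and dissimilar the terms are. This exponent is optimal under the exponential time hypothesis. The algorithm performs a random walk on the weights of a regression, and it applies to general smooth losses. For isotropic sub-Gaussian segments it takes quasipolynomial time, which we show is necessary. For log-concave populations we give a fully polynomial algorithm that assumes nothing about the terms.
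\end{abstract}

\section{Introduction}

A linear model that predicts poorly across a population may predict very well on part of it. To use such a model we must also be able to say which part. \emph{Conditional linear regression}, introduced by Juba~\cite{juba17}, asks for both at once. An example consists of Boolean attributes $x\in\{0,1\}^n$, real attributes $y\in\R^d$, and a target $z\in\R$. Some unknown $k$-DNF $c^*(x)$ holds with probability $\mu$, and where it holds, some unknown linear rule predicts $z$ from $y$ with error $\epsilon$. The remaining examples, usually the majority, are arbitrary.

When the rule has a constant number of nonzero coefficients, Juba's algorithm finds a condition of probability $(1-\gamma)\mu$, for any $\gamma>0$. For \emph{dense} rules he gave only a pigeonhole algorithm, which fits each term separately and returns one of probability $\Omega(\mu/n^k)$. His main challenge was to reach $(1-\gamma)\mu$ for dense rules and for expected error. The difficulty is that a single term may reveal the rule in only some directions. The rule must then be assembled from many terms, and we do not know which terms belong together.

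\subsection{Our results}

We show that the challenge has a negative answer as posed, and we determine the complexity of the problem under natural restrictions. Throughout, $k$ is a constant.

\begin{center}
\begin{tabular}{lll}
\hline
Assumption & Algorithm & Lower bound\\
\hline
None & & $\NP$-hard to reach probability $n^{-k+\beta}$\\
Segment of spread $\rho\le n$ & time $n^{O(\rho)}\cdot\poly$ & exponent $\Omega(\rho)$\\
Isotropic sub-Gaussian segment & time $n^{O(\log n)}\cdot\poly$ & exponent $\Omega(\log n/\log\log n)$\\
Log-concave population & polynomial time & \\
\hline
\end{tabular}
\end{center}

The first lower bound (Theorem~\ref{np}) holds for every $\beta>0$, so the pigeonhole algorithm is essentially optimal. It applies even if almost the whole population is fit exactly and we only ask to beat the zero predictor by a small constant. The other two (Theorem~\ref{eth}) assume the exponential time hypothesis.

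Our main result is the algorithm in the second row. When the terms $T$ of $c^*$ are disjoint, the \emph{spread} of $c^*$ is
\[
\rho=\frac{\sum_{T\in c^*}\Pr[T\mid c^*]\,\big\|\E[yy^\top\mid T]\big\|}{\lambda_+\big(\E[yy^\top\mid c^*]\big)},
\]
where $\lambda_+$ is the least nonzero eigenvalue. Definition~\ref{spreaddef} treats overlapping terms. Small spread only bounds the variance of each term from \emph{above}. A term may be entirely degenerate in many directions, and these may differ from term to term. The \emph{overlap} of $c^*$ is the largest number of its terms that hold at once.

\begin{theorem}[Conditional dense linear regression]\label{main}
Suppose that a $k$-DNF of probability between $\mu$ and $2\mu$, spread at most $\rho$, and overlap $\omega$ admits a linear rule with conditional expected squared error $\epsilon$. Then in time $(n\rho)^{O(k\rho)}\cdot\poly$ we can find a $k$-DNF of probability at least $(1-\gamma)\mu$ and a linear rule whose conditional expected squared error on it is $O(\omega^2\log(1/\gamma))\,\epsilon$.
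\end{theorem}

\begin{corollary}[Sub-Gaussian segments]\label{subg}
Suppose that $c^*$ has $t$ terms, that $\lambda_+(\E[yy^\top\mid c^*])\ge1$, and that $\E[\exp(\ip uy^2/\sigma^2)\mid c^*]\le2$ for all unit vectors $u$, where $\sigma=O(1)$. Then the guarantee of Theorem~\ref{main} is achieved in time $n^{O(k\log 2t)}\cdot\poly$.
\end{corollary}

The exponent in Theorem~\ref{main} depends on neither the dimension nor the accuracy. The natural strategy of guessing a few good terms and fitting them cannot achieve this. For example, index the coordinates by nonzero $u\in\mathbb F_2^r$, and take disjoint, equally likely terms indexed by $v\in\mathbb F_2^r$. On term $v$, let $y_u$ be an independent random sign if $u\cdot v=1$, and $0$ otherwise. The spread is at most $2$, but any $r-1\approx\log_2d$ terms miss some coordinate completely.

Our algorithm guesses no terms. It keeps weights on all of them and fits a rule to the weighted data. It then raises or lowers each weight according to the correlation of that term's gradient with a random direction. The analysis rests on one observation. While the fitted rule is poor on $c^*$, a slight bias in the random direction moves the weights toward $c^*$, and each nat of progress costs only $O(\rho)$ nats of bias. At most $O(k\log n)$ nats of progress are possible in total. So the \emph{unbiased} walk succeeds with probability about $n^{-O(k\rho)}$, however many steps it needs. The argument yields a general list-decoding theorem for smooth, possibly nonconvex, optimization (Theorem~\ref{walk}).

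Theorem~\ref{eth} shows that light tails do not suffice for polynomial time. Log-concavity does. The next result is a dense counterpart of Juba's main theorem, at the cost of a logarithmic factor in the error. The attributes $x$ may depend on $(y,z)$ in any way.

\begin{theorem}[Log-concave populations]\label{lcintro}
Suppose that $y$ has a log-concave distribution, and that some linear rule has error at most $\epsilon$ everywhere on a $k$-DNF of probability at least $\mu$. Then in polynomial time, with probability $1-\delta$, we can find a $k$-DNF of probability at least $(1-\gamma)\mu$ and a linear rule with error $O(k\log\frac{2n}{\mu\gamma\delta})\,\epsilon$ on a $1-\gamma$ fraction of it.
\end{theorem}

\subsection{Related work}

Hainline, Juba, Le, and Woodruff~\cite{hjlw19} met the expected-error part of the challenge for sparse rules, in time exponential in the sparsity. Two works address dense rules. Calderon et al.~\cite{cjllr20} obtain probability $(1-\gamma)\mu$ in polynomial time, increasing the error by a factor $\tilde O(t)$ for $t$-term conditions. They need the terms to have nearly \emph{equal} second moments: the spectral deviation must be smaller than the strong convexity of the loss by a factor of order $t\log(1/\mu)/\sqrt\mu$. We obtain a factor $O(t\log(1/\gamma))$ from a one-sided bound, with no assumption on the distribution of the residuals beyond moments (Proposition~\ref{examples}(i) and Theorem~\ref{full}). On the other hand, the condition number of the segment enters our exponent and not theirs.

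Liang and Juba~\cite{lj22} give a sum-of-squares algorithm aimed at heterogeneous terms. Their main theorem concerns a certifiably hypercontractive segment whose covariance is a projection, and recovers that projection to Frobenius error $O(1/\mu)$. Such a bound does not by itself bound the loss by a multiple of $\epsilon$. Theorem~\ref{eth}(b) shows that a fully polynomial guarantee of the latter kind cannot follow from isotropy and sub-Gaussian tails alone.

In \emph{list-decodable} learning~\cite{csv17} the inliers are an arbitrary $\mu$ fraction of the data. Algorithms for regression in that model~\cite{kkk19,ry20} assume anti-concentration and take time $d^{\poly(1/\mu)}$, which is necessary for statistical query algorithms even with Gaussian $y$~\cite{dkpps21}. Theorem~\ref{lcintro} shows how much a description of the inliers helps. Robust Kaczmarz methods~\cite{hnrs22} tolerate only a minority of corrupted equations. Spread itself is the condition number that governs importance-sampled stochastic gradient descent~\cite{nsw16}. Guessing the steps of that method would put $\rho\log(1/\epsilon)$ in the exponent.

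Our walk is a discrete form of Eldan's \emph{stochastic localization}~\cite{eldan13,eldan20}, driven by the gradients at the current fit. Charging a drift by its relative entropy is a standard device (see Lehec~\cite{lehec13}), and Barak, Kothari, and Steurer~\cite{bks17} used random reweightings to round semidefinite programs. In the special case of exact constraints on fixed sets of coordinates, the removal of $\log d$ from the exponent parallels the use of fractional edge covers for constraint satisfaction and joins~\cite{gm14,agm13}.

Satisfying many linear equations is known to be hard to approximate~\cite{ak95,gr09}. Theorem~\ref{np} combines a noise-tolerant version of the encoding of Arora et al.~\cite{abss97} with random sampling in the style of Berman and Schnitger~\cite{bs92}.

\section{Problem definition and background}

Let $N=O(n^k)$ be the number of terms with at most $k$ literals. We identify a $k$-DNF with its set of terms, and a formula with its indicator function. Write $\ell_a=(\ip ay-z)^2$. For $\pi:\{0,1\}^n\to[0,1]$, for instance a term, put
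\[
Q_\pi(a)=\E[\pi(x)\,\ell_a]\qquad\text{and}\qquad M_\pi=\E[\pi(x)\,yy^\top].
\]
A hat denotes the empirical version of a quantity. Norms are Euclidean or operator norms, and $\|u\|_S^2=u^\top Su$. We count arithmetic operations on reals, and treat standard linear algebra as exact.

\begin{definition}[Conditional $\ell_2$-linear regression, after~\cite{juba17}]\label{task}
We are given $B\ge1$, $\epsilon,\mu,\delta\in(0,1]$, $\gamma\in(0,1/2]$, and examples from a distribution with $\E\|(y,z)\|^4\le B^4$. We are promised a $k$-DNF $c^*$ and a vector $a^*$ with
\[
\mu\le\Pr[c^*]\le2\mu,\qquad \|a^*\|\le B,\qquad \E[\ell_{a^*}\mid c^*]\le\epsilon .
\]
An algorithm has \emph{error factor} $A$ if, with probability $1-\delta$, it returns a $k$-DNF $c'$ and a vector $a'$ with $\Pr[c']\ge(1-\gamma)\mu$ and $\E[\ell_{a'}\mid c']\le A\epsilon$.
\end{definition}

We write $\poly$ for a fixed polynomial in $N,d,B,1/\mu,1/\epsilon,1/\gamma$, and $1/\delta$. The challenge of~\cite{juba17} asks for time $\poly$ with an error factor polynomial in $B$, $d$, and $n$.

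\begin{definition}[Spread]\label{spreaddef}
An \emph{allocation} for a $k$-DNF $c$ is a family of functions $(\pi_T)_{T\in c}$ of $x$ with $0\le\pi_T\le T$ and $\sum_T\pi_T\ge c$. The \emph{full} allocation is $\pi_T=T$. We say that $c$ has \emph{spread} at most $\rho$ if some allocation satisfies
\[
\sum_{T\in c}\|M_{\pi_T}\|\le\rho\cdot\lambda_+\Big(\sum_{T\in c}M_{\pi_T}\Big).
\]
\end{definition}

We exclude the trivial case that $y=0$ throughout $c$, so $\rho\ge1$. Our algorithm does not need to know the allocation.

\begin{proposition}\label{examples}
Let $c$ have $t$ terms.
\begin{compactenum}[(i)]
\item Suppose $\E[yy^\top\mid T]\preceq KI$ for all $T\in c$, and the average of these matrices, weighted in proportion to $\Pr[T]$, has $\lambda_+\ge1$. Then the full allocation witnesses spread at most $K$.
\item If $\E[yy^\top\mid c]$ is a projection, the spread is at most $\min(t,d)$.
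\item Under the hypotheses of Corollary~\ref{subg}, the spread is at most $\sigma^2\ln(2t)$.
\end{compactenum}
\end{proposition}
\begin{proof}
Part (i) is immediate. For the others, allocate each $x$ to the first term it satisfies, so that $\sum_TM_{\pi_T}=\Pr[c]\,\E[yy^\top\mid c]$. In (ii), each $\|M_{\pi_T}\|$ is at most $\Pr[c]$ and at most $\operatorname{tr}M_{\pi_T}$. In (iii), let $q_T=\Pr[\pi_T=1\mid c]$. By Jensen's inequality, $\E[\ip uy^2\mid\pi_T=1]\le\sigma^2\ln(2/q_T)$ for unit $u$. The spread is thus at most $\sigma^2\sum_Tq_T\ln(2/q_T)\le\sigma^2\ln(2t)$.
\end{proof}

Part (iii) derives Corollary~\ref{subg} from Theorem~\ref{main}.

Our lower bounds share a construction. Given $G=n_0^k$ systems of linear equations in an unknown $a\in\R^d$, the \emph{associated distribution} is as follows. Choose $i\in[G]$ uniformly. Let $x$ encode $i$ by $k$ blocks of $n_0$ bits, each containing a single $1$. Thus $n=kn_0$, and each value of $i$ is a term. Add up the equations of the $i$th system with independent random signs, and let $\ip ay=z$ be the resulting equation. Then $\E[\ell_a\mid i]$ is the sum of the squared violations of the $i$th system by $a$.

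\begin{theorem}[The pigeonhole algorithm is optimal]\label{np}
Fix $k\ge1$ and $\beta\in(0,1/4)$. Consider distributions with $z\in\{\pm1\}$ and $d,\|y\|\le n$, in which a rule of norm at most $n$ fits exactly on a $k$-DNF of probability at least $1-2\beta$. Unless $\NP\subseteq\BPP$, no polynomial-time algorithm finds a rule $a$ and a circuit $c'$ such that $\Pr[c'(x)=1]\ge n^{-k+\beta}$ and
\[
\E[\ell_a\mid c']<1-2\beta\qquad\text{or}\qquad\Pr\big[|\ip ay-z|<1/2\ \big|\ c'\big]>2/3 .
\]
\end{theorem}
\begin{proof}
An instance of label cover is a distribution on the edges $e=(u,v)$ of a bipartite graph, with a partial map $\phi_e$ from labels of $u$ to labels of $v$ for each edge. Its value is the largest probability with which a labeling respects $\phi_e$. By Dinur and Steurer~\cite[Corollary 1.4]{ds14}, it is $\NP$-hard to distinguish value $1$ from value at most $1/\ln^2m$, where $m$ bounds the size of the instance and of its alphabet. We may take $m$ large. Let $q_u$ be the probability that the left endpoint is $u$.

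\paragraph{The reduction.}
The unknowns are $a_0$, and $a_{u,\sigma}$ and $a_{v,\tau}$ for all vertices and labels. The \emph{common forms} are
\[
\sum_\tau a_{v,\tau}-a_0\quad\text{for each }v,\qquad\quad
\sum_{\sigma\in\phi_e^{-1}(\tau)}a_{u,\sigma}-a_{v,\tau}\quad\text{for each }e=(u,v)\text{ and }\tau .
\]
For each $i\in[G]$ draw a set $Z_i$ that contains each left pair $(u,\sigma)$ independently with probability $\beta q_u$. The \emph{forms of $i$} are the common forms and the $a_{u,\sigma}$ with $(u,\sigma)\in Z_i$. Put $\theta=1/(4m^2)$. The $i$th system consists of the equation $a_0=1$ and, for each form of $i$, the equation stating that $\lceil1/(\theta\beta)\rceil$ times that form is zero. Take the associated distribution. Choose $n$ polynomial in $m$ and large enough that the bounds in the statement hold and $Gn^{-k+\beta}=n^\beta/k^k\ge m^2/\beta$.

\paragraph{Completeness.}
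Suppose the value is $1$. Take $a_0=1$ and the indicator vector of a perfect labeling. All common forms vanish, and $Z_i$ meets the labeling with probability at most $\sum_u\beta q_u=\beta$. With high probability, this vector therefore solves at least $(1-2\beta)G$ of the systems exactly.

\paragraph{Soundness.}
Suppose the value is at most $1/\ln^2m$. Call a set $\Lambda$ of left pairs \emph{heavy} if $\sum_{(u,\sigma)\in\Lambda}q_u\ge\ln^2m$. A given $Z_i$ avoids a given heavy set with probability at most $e^{-\beta\ln^2m}\le1/(4G)$. So $m^2$ of the $Z_i$ avoid it with probability at most $4^{-m^2}$. There are at most $2^{m^2}$ heavy sets, so with high probability each is avoided by fewer than $m^2$ of the $Z_i$. Assume this holds.

Fix any $a$. Call $i$ \emph{matched} if $a_0\ne0$ and every form of $i$ has absolute value at most $\theta|a_0|$. Suppose some $i$ is matched, and let $\Lambda=\{(u,\sigma):|a_{u,\sigma}|>\theta|a_0|\}$. Each $v$ has a label $\tau(v)$ with $|a_{v,\tau(v)}|\ge3|a_0|/(4m)$. For each edge $e=(u,v)$, the sum of $a_{u,\sigma}$ over $\phi_e^{-1}(\tau(v))$ then has absolute value at least $|a_0|/(2m)$, so one of these pairs lies in $\Lambda$. Let $\Lambda(u)$ be the set of labels paired with $u$ in $\Lambda$. Labeling each $u$ at random from $\Lambda(u)$ gives expected value at least
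\[
\sum_u\frac{q_u}{|\Lambda(u)|}\ge\frac1{\sum_uq_u|\Lambda(u)|}.
\]
Hence $\Lambda$ is heavy. For every matched $i$ the set $Z_i$ avoids $\Lambda$, so fewer than $m^2$ indices are matched.

If $i$ is unmatched, its system has one violation of size $|1-a_0|$ and another of size at least $|a_0|/\beta$. Thus
\[
\E[\ell_a\mid i]\ge(1-a_0)^2+a_0^2/\beta^2\ge1/(1+\beta^2)\ge1-\beta .
\]
Also, one of these violations is at least $1/2$. By considering the sign of that equation last, we see that $|\ip ay-z|\ge1/2$ with conditional probability at least $1/2$. A condition of probability $n^{-k+\beta}$ contains at least $m^2/\beta$ indices, so at least a $1-\beta$ fraction of them are unmatched. Neither inequality in the statement can then hold.

In fact the two quantities are at least $(1-\beta)^2$ and at most $5/8$, respectively. These gaps are constant, so running the algorithm and estimating both quantities decides label cover.
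\end{proof}

We next show that the running times in Theorem~\ref{main} and Corollary~\ref{subg} cannot be improved much. We use the randomized exponential time hypothesis (ETH) in the form given by the sparsification lemma~\cite{ipz01}: for some $c>0$, no randomized algorithm decides 3SAT with $m$ clauses in time $2^{cm}$.

\begin{theorem}[The exponents are necessary]\label{eth}
Assume ETH. Let $k=1$, $\delta=1/3$, and $Z=ndB/(\mu\gamma\epsilon)$. Consider algorithms whose error factor is a fixed polynomial in $B$, $d$, and $n$.
\begin{compactenum}[(a)]
\item None runs in time $g(\rho)Z^{o(\rho)}$ on all instances of spread at most $\rho$, for any function $g$.
\item None runs in time $Z^{o(\log Z/\log\log Z)}$ on all instances that satisfy the hypotheses of Corollary~\ref{subg} with $\sigma$ a suitable absolute constant.
\end{compactenum}
Both parts hold even if the terms of $c^*$ are disjoint and, given $c^*$, the vector $y$ is centered with covariance a multiple of the identity.
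\end{theorem}
\begin{proof}
A \emph{table} consists of some linear forms in $a\in\R^d$ and a nonempty set of distinct allowed \emph{rows} of integer values for them. It is a \emph{coordinate table} if its forms are distinct coordinates of $a$. Given $h$ tables with $n$ rows in all, regard each row as a system of equations and take the associated distribution. Put $\mu=h/n$ and $\gamma=1/(2h)$. Choose $\epsilon$, inverse polynomial in $Bdn$, so that the promised error is less than $1/(4n)$.

If some $a^*$ realizes a row of every table, these rows form a condition of probability $\mu$ with an exact fit. Conversely, suppose $(a',c')$ meets the guarantee, which we can check. Then $c'$ contains at least $h$ rows, and on each of them every violation is less than $1/2$. Two rows of one table cannot both have this property, so $c'$ contains a row of every table. Rounding $a'$ to the nearest integer vector realizes a row of every coordinate table. It remains to encode 3SAT by tables. (If a table below is empty, the formula is unsatisfiable.)

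\paragraph{Part (a).}
Split the $m$ clauses evenly into $h\ge2$ groups. For each pair of groups, create a coordinate that holds, in binary, an assignment to the variables they share. The table of a group lists the values that its satisfying assignments give to its $h-1$ coordinates. The tables can be realized together exactly when the formula is satisfiable.

Each coordinate appears in two tables. Hence $\|M_T\|=1/n$ for $T\in c^*$ and $\sum_{T\in c^*}M_T=(2/n)I$, so the spread is at most $h/2$. Also $Z\le h^{O(1)}2^{O(m/h)}$. For a large enough constant $h$, an algorithm as in (a) refutes ETH.

\paragraph{Part (b).}
After a linear increase in $m$, we may assume that there are at most $m$ variables and that each occurs at most three times. Let $r=\Theta(\sqrt{m/\log m})$ be a power of two, and let $b=3\lceil m/r\rceil$. Form $r$ input words of $b$ bits, each holding three copies of each of $b/3$ variables. Form $r$ output words of $b$ bits, each holding three positions for each of $b/3$ clauses. Pad with dummies as needed. Fix a bijection from input bits to output bits that sends a copy of the right variable to each literal.

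This bijection is a $b$-regular bipartite multigraph on the words, so it splits into $b$ perfect matchings. Number the bits of each word by their matchings. The Bene\v s network~\cite{benes65} has $O(r\log r)$ two-by-two switches, and can be set to realize any permutation of $r$ inputs. Fix a setting for each matching. Let each wire carry a $b$-bit integer whose $j$th bit is routed by the $j$th setting.

The wires are our coordinates, so $d=O(r\log r)=O(b)$. We use three kinds of coordinate tables:
\begin{compactitem}
\item for each input wire, a table requiring the copies of each variable to agree;
\item for each switch, a table with $2^{2b}$ rows expressing its outputs in terms of its inputs;
\item for each output wire, a table requiring its clauses to be satisfied.
\end{compactitem}
These can be realized together exactly when the formula is satisfiable. Each wire appears in two of them, so their number $h_0$ is at most $2d\le2^d$. Finally, for each $s\in\{\pm1\}^d$, add a table with the single form $\ip sa$ that allows every integer in $[-d2^b,d2^b]$. These tables exclude no solution.

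Given $c^*$, the added tables together contribute a uniform vector of signs, and each other table contributes independent signs on a few coordinates. So $y$ is centered and $\E[e^{\ip uy}\mid c^*]\le e^{\|u\|^2/2}$ for all $u$. Its covariance is $\frac{2^d+2}{2^d+h_0}I\succeq\frac12I$. After doubling $y$ and $z$, the hypotheses of Corollary~\ref{subg} hold. Since $Z=2^{O(b)}$, an algorithm as in (b) would take time $2^{o(b^2/\log b)}=2^{o(m)}$.
\end{proof}

\section{Algorithms for conditional dense linear regression}

We first solve an abstract problem. We are given functions $f_1,\ldots,f_G$, and want to minimize $f_w=\sum_iw_if_i$ for a probability vector $w$ about which we are told nothing. The functions outside the support of $w$ may be adversarial. Write $f^*=\inf f$, and let
\[
D(w)=\sum_iw_i\ln(Gw_i)\le\ln G
\]
be the relative entropy of $w$ from the uniform distribution.

\begin{algorithm}[ht]
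\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Functions $f_1,\ldots,f_G$ on $\R^d$, and parameters $U,\rho\ge1$ and $\eta,\zeta\in(0,1]$.}
\Output{A list of vectors.}
Put $K=8\rho/\eta$, \ $\nu=\sqrt{\zeta/(8\rho)}$, \ $R=2U/\nu$, \ $H=\sqrt{2U}+R+\nu$.\;
Put $s=1/(2KH)$ and $J=1+\lceil2d\ln G/(Ks^2\nu^2)\rceil$. Initialize $p_i=1/G$ for all $i$.\;
\For{$j=0,\ldots,J-1$}{
 Starting from $a=0$, repeat $a\gets a-\nabla f_p(a)$ while $\|\nabla f_p(a)\|>\nu$.\;
 Add $a$ to the list, and put $h_i=\nabla f_i(a)-\nabla f_p(a)$ for all $i$.\;
 Draw $\xi$ uniformly from $\{\pm e_1,\ldots,\pm e_d\}$.\;
 Update $p_i\gets p_i\,(1+s\ip{h_i}{\xi})$ for all $i$.\;
}
\caption{Reweight-and-refit}\label{alg}
\end{algorithm}

\begin{theorem}[List decoding for smooth optimization]\label{walk}
Let $f_1,\ldots,f_G:\R^d\to[0,\infty)$ have $1$-Lipschitz gradients and satisfy $f_i(0)\le U$. Let $w$ be any probability vector such that
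\begin{equation}\label{pl}
\|\nabla f_w(a)\|^2\ge\frac2\rho\,\big(f_w(a)-f_w^*\big)\qquad\text{for all }a .
\end{equation}
Algorithm~\ref{alg} uses a number of operations and gradient evaluations polynomial in $G$, $d$, $U$, $\rho/\eta$, and $1/\zeta$. It lists vectors of norm at most $R$. With probability at least $\frac14\exp(-64\rho D(w)/\eta)$, one of them satisfies
\[
f_w(a)\le f_w^*+\eta\Big(f_w^*-\sum_iw_if_i^*\Big)+\zeta\le(1+\eta)f_w^*+\zeta .
\]
\end{theorem}

Condition~\eqref{pl} is the Polyak--\L ojasiewicz inequality. It holds if $f_w$ is $1/\rho$-strongly convex, or is a convex quadratic whose Hessian has all nonzero eigenvalues at least $1/\rho$. If $w$ is uniform on an $\alpha$ fraction of the functions, then $O(\alpha^{-64\rho/\eta})$ runs suffice, whatever $G$, $d$, and $\zeta$ are.

\begin{proof}
A gradient step lowers a function with $1$-Lipschitz gradient by at least half the squared norm of its gradient. In particular,
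\begin{equation}\label{smooth}
\|\nabla f_i(a)\|^2\le2\big(f_i(a)-f_i^*\big).
\end{equation}
For the same reason, the squared lengths of the steps in the inner loop sum to at most $2U$. Each step is longer than $\nu$, so there are at most $2U/\nu^2$ steps, of total length at most $R$. This gives the bounds on the time and on $\|a\|$.

It follows that $\|h_i\|\le\|\nabla f_i(0)\|+R+\nu\le H$, and so $|s\ip{h_i}\xi|\le1/2$. Since $\sum_ip_ih_i=0$, the weights always form a positive probability vector.

In a given round, let
\[
\bar h=\sum_iw_ih_i\qquad\text{and}\qquad V=\sum_iw_i\|h_i\|^2 .
\]
Call the round \emph{good} if $\|\bar h\|^2<V/K$ or $\|\bar h\|<\nu$. This is determined before $\xi$ is drawn.

\paragraph{Part 1: A good round yields a good vector.}
Let $X=f_w(a)-f_w^*$ and $Y=f_w^*-\sum_iw_if_i^*\ge0$. By~\eqref{smooth}, $V\le4(X+Y)+2\nu^2$. Since $\nabla f_w(a)=\bar h+\nabla f_p(a)$, in a good round we have
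\[
\frac2\rho X\le\|\nabla f_w(a)\|^2\le2\Big(\frac VK+\nu^2\Big)+2\nu^2\le\frac8K(X+Y)+8\nu^2 .
\]
That is, $X\le\frac\eta2(X+Y)+\frac\zeta2$. As $\eta\le1$, this gives $X\le\eta Y+\zeta$.

\paragraph{Part 2: A biased walk reaches a good round.}
Let $\tau$ be the first good round, with $\tau=J$ if there is none. Let $P$ be the law of the algorithm's choices of $\xi$. For the analysis, define a second law $P'$. In a round $j<\tau$ it draws each $\xi$ with probability
\[
\frac{1+\ip\theta\xi}{2d},\qquad\text{where }\theta=2Ks\,\bar h .
\]
This is a distribution because $\|\theta\|\le1$. In later rounds $P'$ draws $\xi$ uniformly. Write $\E'$ for expectation under $P'$.

Fix a round $j<\tau$ and condition on the past. Then $\E'\xi=\theta/d$ and $\E'\ip{h_i}\xi^2=\|h_i\|^2/d$. Consider the potential $\Phi=\sum_iw_i\ln(Gp_i)$. We have $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $V\le K\|\bar h\|^2$ since the round is not good. So the expected increase of $\Phi$ is at least
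\[
\frac{s\ip{\bar h}\theta-s^2V}{d}\ \ge\ \frac{Ks^2\|\bar h\|^2}{d}\ =:\ A_j .
\]
Initially $\Phi=0$, and $\Phi\le D(w)$ always, by Gibbs' inequality. Summing over the rounds gives
\begin{equation}\label{budget}
\E'\sum_{j<\tau}A_j\le D(w).
\end{equation}
Each of these $A_j$ is at least $Ks^2\nu^2/d$. Hence $\E'\tau\le J/2$, and $P'[\tau<J]\ge1/2$.

\paragraph{Part 3: The bias is cheap.}
Given the past, the relative entropy of the biased choice from the uniform one in a round $j<\tau$ is
\[
\E'\ln(1+\ip\theta\xi)\le\E'\ip\theta\xi=\|\theta\|^2/d=4KA_j .
\]
By the chain rule and~\eqref{budget}, $\mathrm{KL}(P'\|P)\le4KD(w)$. The data processing inequality for the event $\tau<J$ gives
\[
\mathrm{KL}(P'\|P)\ge P'[\tau<J]\,\ln\frac1{P[\tau<J]}-\ln2 .
\]
Therefore $P[\tau<J]\ge\frac14e^{-8KD(w)}$, as claimed.
\end{proof}

We return to regression. For a fixed $\pi:\{0,1\}^n\to[0,1]$, the average of $\pi(x)(y,z)(y,z)^\top$ over $m$ examples has expected squared Frobenius error at most $B^4/m$. So for any $2N$ fixed functions $\pi$, a sample of size $O(NB^4/(\alpha^2\delta))$ ensures with probability $1-\delta/3$ that
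\begin{equation}\label{sampling}
\|\hat M_\pi-M_\pi\|\le\alpha\qquad\text{and}\qquad|\hat Q_\pi(a)-Q_\pi(a)|\le\alpha(1+\|a\|^2)\quad\text{for all }a .
\end{equation}

Let $F(a)=\sum_{T\in c^*}Q_T(a)$. By the definition of overlap,
\begin{equation}\label{overlap}
F(a)\le\omega\,\E[c^*\ell_a],\qquad\text{and in particular}\qquad F(a^*)\le2\omega\epsilon\mu .
\end{equation}
As in~\cite{cjllr20}, greedy partial set cover turns a list of rules into a condition.

\begin{lemma}[From a list to a condition]\label{cover}
In the setting of Definition~\ref{task}, let $\calL$ be a list of vectors of norm at most $R\ge1$. In time $|\calL|R^{O(1)}\poly$, with probability $1-\delta$, we can find $a'\in\calL$ and a $k$-DNF $c'$ with $\Pr[c']\ge(1-\gamma)\mu$ and
\[
\E[\ell_{a'}\mid c']\le O(\log(1/\gamma))\Big(\epsilon+\min_{a\in\calL}F(a)/\mu\Big).
\]
\end{lemma}
\begin{proof}
Draw enough fresh examples that each $\hat Q_T(a)$ with $\|a\|\le R$ is accurate to $\epsilon\mu/N$, and the probabilities of all $2^N$ $k$-DNFs are accurate to $\gamma\mu/4$.

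For each $a\in\calL$, grow a formula $c$ from the empty one. Let $\Delta=(1-\gamma/4)\mu-\widehat\Pr[c]$ be its deficit, and let $g_T=\min(\Delta,\widehat\Pr[T\wedge\neg c])$. While $\Delta>\gamma\mu/2$, add the term with $g_T>0$ that minimizes $\hat Q_T(a)/g_T$.

Since $\sum_{T\in c^*}g_T\ge\Delta$, such a term exists, and it has $\hat Q_T(a)\le\hat F(a)g_T/\Delta$. In each step but the last, $g_T/\Delta$ is at most the decrease in $\ln\Delta$. In the last it is at most $1$. The total cost $\sum_{T\in c}\hat Q_T(a)$ is therefore at most $(1+\ln(2/\gamma))(F(a)+\epsilon\mu)$.

Return the pair $(a',c')$ of least total cost. We have $\widehat\Pr[c']\ge(1-3\gamma/4)\mu$, so $\Pr[c']\ge(1-\gamma)\mu\ge\mu/2$. Finally, $\E[c'\ell_{a'}]$ is at most the total cost plus $\epsilon\mu$.
\end{proof}

\begin{theorem}[Dense regression -- full statement of Theorem~\ref{main}]\label{full}
In the setting of Definition~\ref{task}, suppose that $c^*$ has overlap $\omega$ and spread at most $\rho$. There is an algorithm that, given $\rho$, runs in time $(N\rho)^{O(\rho)}\cdot\poly$ and has error factor $O(\omega^2\log(1/\gamma))$. If the full allocation witnesses the spread, its error factor is $O(\omega\log(1/\gamma))$. It uses $\rho^{O(1)}\poly$ examples.
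\end{theorem}
\begin{proof}
Put
\[
\lambda_0=\frac{\epsilon\mu}{\rho B^2},\qquad L_0=\frac{\lambda_0}N,\qquad U=\frac{B^2}{L_0},\qquad\zeta=\frac{\epsilon\mu}{16NB^2}.
\]
We will call Algorithm~\ref{alg} with these $U$ and $\zeta$, with $\eta=1$, and with $16\rho$ in place of $\rho$. Let $R\ge B$ be its norm bound. Draw a sample large enough for~\eqref{sampling} with
\[
\alpha=\min\Big(\frac{L_0}2,\ \frac{\epsilon\mu}{N(1+R^2)}\Big).
\]
For each term $T$, and each \emph{scale} $L\in\{L_0,2L_0,4L_0,\ldots\}$ with $L\le4B^2$, define
\[
\hat Q_T^L(a)=\min_v\big\{\hat Q_T(a+v)+L\|v\|^2\big\}\qquad\text{and}\qquad f_{T,L}=\frac{\hat Q_T^L}{2L}.
\]
These are explicit nonnegative convex quadratics. Let $G$ be their number. Run Algorithm~\ref{alg} on them $\lceil4G^{1024\rho}\ln(3/\delta)\rceil$ times. Let $\calL$ consist of all the listed vectors and the zero vector. Apply Lemma~\ref{cover} to $\calL$, with failure probability $\delta/3$.

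We have $G=O(N\ln X)$ for $X=2\rho BN/(\epsilon\mu)$. Since $(\ln X)^r\le r^rX$ for all $r\ge1$, the running time is as claimed.

Let $(\pi_T)$ be the allocation that witnesses the spread, and let $\lambda=\lambda_+(\sum_TM_{\pi_T})$. From here on, sums range over $T\in c^*$. Assume that~\eqref{sampling} holds for every term and every $\pi_T$. We claim that with probability $1-\delta/3$, some $a\in\calL$ has
\begin{equation}\label{goal}
\sum_TQ_{\pi_T}(a)\le14\,\omega\epsilon\mu .
\end{equation}
If $\lambda\le\lambda_0$, the zero vector works, since $\sum_TQ_{\pi_T}(0)\le2F(a^*)+2\rho\lambda B^2\le6\omega\epsilon\mu$. So assume $\lambda>\lambda_0$.

\paragraph{Part 1: The hidden weights.}
The quadratic part of $\hat Q_T^L$ is the form
\[
u\mapsto\min_v\big\{\|u+v\|_{\hat M_T}^2+L\|v\|^2\big\}\le\min\big(L\|u\|^2,\ \|u\|_{\hat M_T}^2\big).
\]
Hence $f_{T,L}$ has $1$-Lipschitz gradient. Also $f_{T,L}(0)\le(B^2+\alpha)/(2L_0)\le U$.

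For $T\in c^*$, let $L_T$ be the least scale that is at least $\|\hat M_{\pi_T}\|$. It exists because $\|\hat M_{\pi_T}\|\le2B^2$. Then
\[
\bar L:=\sum_TL_T\le\sum_T\big(2\|M_{\pi_T}\|+2\alpha+L_0\big)\le2\rho\lambda+2\lambda_0\le4\rho\lambda .
\]
Let $w$ give weight $L_T/\bar L$ to the function $f_{T,L_T}$, so that $f_w=\frac1{2\bar L}\sum_T\hat Q_T^{L_T}$.

\paragraph{Part 2: The hidden objective is well conditioned.}
For all $a$ and $v$,
\[
\hat Q_{\pi_T}(a)\le2\hat Q_{\pi_T}(a+v)+2\|v\|_{\hat M_{\pi_T}}^2\le2\big(\hat Q_T(a+v)+L_T\|v\|^2\big).
\]
Therefore
\begin{equation}\label{sandwich}
\tfrac12\hat Q_{\pi_T}\le\hat Q_T^{L_T}\le\hat Q_T .
\end{equation}
The same argument with $z$ replaced by $0$ gives~\eqref{sandwich} for the quadratic parts.

Let $W$ be the range of $\sum_TM_{\pi_T}$. As $\sum_T\pi_T\ge c^*$, almost surely every example that satisfies $c^*$ has $y\in W$. So the Hessian of $f_w$ vanishes on $W^\perp$. On $W$ it is at least
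\[
\frac1{2\bar L}\sum_T\hat M_{\pi_T}\succeq\frac{\lambda-N\alpha}{2\bar L}\,I\succeq\frac1{16\rho}\,I .
\]
Thus~\eqref{pl} holds with $16\rho$ in place of $\rho$.

\paragraph{Part 3: Recovering the rule and the condition.}
By Theorem~\ref{walk}, each run lists a vector with $f_w(a)\le2f_w(a^*)+\zeta$ with probability at least $\frac14G^{-1024\rho}$. So with probability $1-\delta/3$, some run does. For this $a$, \eqref{sandwich} gives
\[
\sum_T\hat Q_{\pi_T}(a)\le4\bar Lf_w(a)\le4\hat F(a^*)+4\bar L\zeta\le4\hat F(a^*)+\epsilon\mu .
\]
Now~\eqref{sampling} and~\eqref{overlap} give~\eqref{goal}.

For the full allocation, the left side of~\eqref{goal} is $F(a)$. In general it is at least $\E[c^*\ell_a]$, so $F(a)\le14\omega^2\epsilon\mu$ by~\eqref{overlap}. Lemma~\ref{cover} completes the proof.
\end{proof}

\section{Algorithms for log-concave populations}

Now suppose that $y$ is log-concave, with any mean and covariance. In particular, $y$ may have a constant coordinate for an intercept. A term of small probability can still be very thin in some directions, so its own regression fit can be far from $a^*$. We will show that it cannot be thin in many directions at once. As a result, polynomially many candidates cover all the rules that fit it.

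We use the following known facts. Here $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.
\begin{compactenum}
\item Linear images of log-concave vectors are log-concave (see~\cite{bgvv14}).
\item A real log-concave $X$ with $\E X^2=1$ has $\Pr[|X|\le s]\le Cs$~\cite{cw01} and $\Pr[|X|\ge s]\le2e^{-cs}$ (Borell's lemma; see~\cite{bgvv14}).
\item A centered log-concave vector in $\R^r$ with identity covariance has density at most $C^r$. At the origin this is the slicing theorem of Klartag and Lehec~\cite[(5) and (6)]{kl25}, and the density nowhere exceeds $e^r$ times its value there~\cite{fradelizi97}.
\end{compactenum}

\begin{lemma}\label{volume}
Let $y$ be log-concave with $\E yy^\top=I$, and let $A$ be any event of probability $p>0$. The eigenvalues $\lambda_1\le\cdots\le\lambda_d$ of $\E[yy^\top\mid A]$ satisfy $\lambda_1\cdots\lambda_r\ge c^rp^4$ for every $r$.
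\end{lemma}
\begin{proof}
For a unit vector $u$, Fact 2 gives $\Pr[|\ip uy|\le p/(2C)\mid A]\le1/2$. Hence $\lambda_1\ge cp^2$.

Let $r\ge2$. In the span of the first $r$ eigenvectors, choose an $(r-1)$-dimensional subspace orthogonal to $\E y$. The projection of $y$ to it is centered, with identity covariance. By Fact 3, its density given $A$ is at most $C^{r-1}/p$. Let $\Sigma'$ be its second moment matrix given $A$. Gaussians maximize entropy for given second moments, so
\[
\ln\big(p/C^{r-1}\big)\le\tfrac12\ln\big((2\pi e)^{r-1}\det\Sigma'\big).
\]
By Cauchy interlacing, $\lambda_2\cdots\lambda_r\ge\det\Sigma'\ge c^{r-1}p^2$.
\end{proof}

Let $S=\E yy^\top$. We work in the range of $S$, since other components of a rule do not affect its predictions. Call a term \emph{large} if its probability is at least $p_0=\mu/(2N)$.

\begin{lemma}[One term gives a short list]\label{net}
Let $y$ be log-concave. For a sample of size polynomial in $d$, $1/p_0$, and $1/\delta$ (or larger), the following holds with probability $1-\delta$. We have $S/2\preceq\hat S\preceq2S$, and given any $b>0$ we can compute in polynomial time a list of $(2N/\mu)^{O(1)}$ vectors with this property: if $\hat\E[\ell_a\mid T]\le b^2$ for some large term $T$, then the list contains $a'$ with $\|a'-a\|_{\hat S}\le Cb$.
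\end{lemma}
\begin{proof}
In coordinates where $S=I$, Fact 2 gives $\E\|y\|^4=O(d^2)$, and Lemma~\ref{volume} gives $M_T\succeq cp_0^5I$ for large $T$. By Chebyshev's inequality, a polynomial sample therefore ensures that $S/2\preceq\hat S\preceq2S$, and that
\[
\hat\Sigma_T:=\hat\E[yy^\top\mid T]\succeq\tfrac14\E[yy^\top\mid T]\qquad\text{for all large }T .
\]
The algorithm changes coordinates so that $\hat S=I$. Fix a large $T$. By Lemma~\ref{volume} and the min-max principle, the eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$ of $\hat\Sigma_T$ satisfy $\hat\lambda_1\cdots\hat\lambda_r\ge c_1^rp_0^4$ for all $r$, where $c_1\le1$ is an absolute constant. Now let $r$ be the number of eigenvalues below $c_1/2$. Then $(c_1/2)^r\ge c_1^rp_0^4$, so $r\le4\log_2(1/p_0)$.

In the span of the first $r$ eigenvectors, let $\mathcal E=\{u:\sum_{i\le r}\hat\lambda_iu_i^2\le1\}$. Let $\Gamma$ be the set of points of the lattice $r^{-1/2}\mathbb Z^r$ in $\mathcal E$, with $\Gamma=\{0\}$ if $r=0$. Since $\mathcal E$ contains the unit ball, the lattice cubes centered at these points lie in $2\mathcal E$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so
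\[
|\Gamma|\le r^{r/2}\operatorname{vol}(2\mathcal E)\le(8\pi e/c_1)^{r/2}p_0^{-2}=p_0^{-O(1)} .
\]
Setting a coordinate to zero preserves membership in $\Gamma$. So we can enumerate $\Gamma$ one coordinate at a time, in polynomial time.

Let $a_T$ be the empirical least-squares fit on $T$, and put $a_T+b\Gamma$ on the list. We do this for every term, skipping any for which the enumeration exceeds the bound above.

Suppose $\hat\E[\ell_a\mid T]\le b^2$. By the Pythagorean theorem, $u=(a-a_T)/b$ has $\sum_i\hat\lambda_iu_i^2\le1$. Round its first $r$ coordinates toward zero to the lattice, and replace the others by zero. The result is a point of $\Gamma$ within distance $\sqrt{1+2/c_1}$ of $u$.
\end{proof}

\begin{theorem}[Log-concave populations -- full statement of Theorem~\ref{lcintro}]\label{lc}
Suppose that the marginal distribution of $y$ is log-concave.
\begin{compactenum}[(a)]
\item Suppose $\Pr[c^*]\ge\mu$ for a $k$-DNF $c^*$, and $|\ip{a^*}y-z|\le\epsilon$ almost surely on $c^*$. Given $\epsilon$, $\mu$, $\delta$, and $\gamma\le1/2$, in time polynomial in $N,d,1/\mu,1/\gamma$, and $1/\delta$, we can find with probability $1-\delta$ a rule $a'$ and a $k$-DNF $c'$ such that $\Pr[c']\ge(1-\gamma)\mu$ and
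\[
\Pr\Big[|\ip{a'}y-z|\le C\epsilon\log\frac{N}{\mu\gamma\delta}\ \Big|\ c'\Big]\ge1-\gamma .
\]
\item The task of Definition~\ref{task} can be solved in time $\poly$ with error factor $O(\omega^2\log^2(2/\mu)\log(1/\gamma))$.
\end{compactenum}
\end{theorem}
\begin{proof}
The large terms of $c^*$ have total probability at least $\mu/2$. Below, each step is allowed failure probability $\delta/4$.

\paragraph{Part (a): Completeness.}
Compute the list $\calL$ of Lemma~\ref{net} with $b=\epsilon$. Since $c^*$ has a large term, $\calL$ contains some $a_0$ with $\|a_0-a^*\|_S=O(\epsilon)$. Draw
\[
m=\Theta\Big(\frac{N+\ln(|\calL|/\delta)}{\mu\gamma^2}\Big)
\]
fresh examples, and put $\epsilon'=C\epsilon\ln(8m/\delta)=O(\epsilon\log\frac N{\mu\gamma\delta})$. We now use the elimination step of~\cite{juba17}. For each $a\in\calL$, let $c_a$ consist of the terms that are satisfied by no example with $|\ip ay-z|>\epsilon'$. Return any pair $(a,c_a)$ with $\widehat\Pr[c_a]\ge(1-\gamma/2)\mu$.

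By Fact 2, all $m$ examples have $|\ip{a_0-a^*}y|\le\epsilon'-\epsilon$. So $c_{a_0}$ contains every term of $c^*$. By a Chernoff bound, $\widehat\Pr[c^*]\ge(1-\gamma/2)\mu$, so some pair is returned.

\paragraph{Part (a): Soundness.}
Apply Chernoff bounds to all $|\calL|2^N$ pairs $(a,c)$. If $\Pr[c]<(1-\gamma)\mu$, then $\widehat\Pr[c]<(1-\gamma/2)\mu$. If $\Pr[c\text{ and }|\ip ay-z|>\epsilon']>\gamma\mu/2$, then some example falls in this event. So the returned condition has probability at least $(1-\gamma)\mu$. On it, the error exceeds $\epsilon'$ with conditional probability at most $\gamma/(2(1-\gamma))\le\gamma$.

\paragraph{Part (b).}
By~\eqref{overlap}, some large $T\in c^*$ has $\E[\ell_{a^*}\mid T]\le4\omega\epsilon$. By~\eqref{sampling} and a Chernoff bound, a polynomial sample has $\hat\E[\ell_{a^*}\mid T]\le9\omega\epsilon$. Take the union of the lists of Lemma~\ref{net} for $b^2=9j\epsilon$, $j=1,\ldots,N$. Replace each member by its nearest point, in the norm $\|\cdot\|_{\hat S}$, in the Euclidean ball of radius $B$. This does not increase its distance from $a^*$ in that norm. So some member $a$ has $\|a-a^*\|_S^2=O(\omega\epsilon)$.

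Integrating the tail bound of Fact 2 gives $\E[\ip uy^2\mid c^*]=O(\log^2(2/\mu))\|u\|_S^2$ for every $u$. Hence $\E[\ell_a\mid c^*]=O(\omega\epsilon\log^2(2/\mu))$. The result follows from~\eqref{overlap} and Lemma~\ref{cover}.
\end{proof}

\section{Challenge: ill-conditioned segments and smaller error factors}

Spread depends on the coordinates in which $y$ is presented. Theorem~\ref{full} can be applied after any change of coordinates that we can find or enumerate, but the best one depends on the unknown segment. What is the complexity when the spread is bounded only after whitening by $\E[yy^\top\mid c^*]$? Also, our lower bound for sub-Gaussian segments uses polynomially small $\mu$ and $\gamma$. We do not know whether that case takes polynomial time, for arbitrary $k$-DNFs, when both are constant.

We have determined the exponent of the running time, but not the best error factors. The dependence on $\omega$ comes from counting an example once for each term it satisfies. Removing it entirely would solve agnostic condition search for $k$-DNF within a factor independent of $n$~\cite{juba17}, a difficulty that is already present for constant rules. Finally, we do not know whether the logarithmic factor in Theorem~\ref{lc}(a) can be avoided, even when $y$ is Gaussian.

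\end{document}
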